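# Approximating Minimum Wire Length for Arbitrary Hard Blocks in a Slightly Enlarged Frame

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a given floorplan topology, min-cost flow finds the minimum wire length within a fixed frame. We study the problem when the topology must be chosen too. Blocks are hard, unrotated rectangles of arbitrary sizes and aspect ratios, with pins at their centers. The frame is a square with IO pads on its boundary. For every fixed $\varepsilon>0$, we give a randomized polynomial-time algorithm that places any feasible instance in the frame scaled, with its pads, by $1+\varepsilon$. The expected half-perimeter wire length is within a factor $N^{o(1)}$ of the optimum over all topologies in the original frame, where $N$ counts blocks and pads. This holds even though such a frame can increase the optimal wire length by a factor $\Omega(\sqrt N)$. If all blocks are small compared with the frame and a fixed fraction of it is white space, the factor is $O(\log^4N)$ and no enlargement is needed. With unrestricted pin positions, even an exponential factor is NP-hard to achieve.

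## 1. Introduction

A floorplanner has to fit rectangular blocks into a frame while keeping the wires between them short. Tang, Tian and Wong [18] solved this problem exactly for a given topology, such as a sequence pair [15], by reducing it to min-cost flow. The topology itself is usually found by simulated annealing, with no guarantee. Exact methods use branch and bound [10] or enumerate factorially many topologies [17].

Approximation algorithms have been studied mainly for unit squares. Hansen [12] obtained the ratio $O(\log^2N)$, Even et al. [8] obtained $O(\log N\log\log N)$, and Rotter and Vygen [16] obtained $O(\log N)$. Closest to our setting, Gupta and Sidiropoulos [11] place unit squares in a grid enlarged by $1+\varepsilon$, with $k$ of them fixed at arbitrary positions. Their ratio is $O(\sqrt{k/\varepsilon}\,\log N)$. We know of no published wire-length guarantee for hard blocks of unrestricted shapes in a nearly fixed frame.

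An example shows what changes with such blocks. For even $s\ge16$, take $n=s^2/2$ unit squares and $n$ bars of size $s\times(1/n)$. Join each square to its own bar. Everything fits in a frame of side $s$. Without a frame, we can form rows of $s$ squares and stack the bars between the rows, each centered over its square. Every net then has length at most 1. In a frame of side $1.1s$, the bar centers lie within $0.05s$ of the vertical midline, and at most $0.4s^2$ squares are centered within $0.15s$ of it. Hence $n/5$ nets have length at least $0.1s$. A lower bound that ignores the frame can therefore be off by a factor $\Omega(\sqrt N)$.

Our main result, Theorem 1, applies to every feasible instance with hard blocks, center pins, a square frame and boundary pads. For fixed $\varepsilon$, it enlarges the frame by $1+\varepsilon$ and has expected ratio
$$\exp\!\big(O((\log N)^{2/3}(\log\log N)^{1/3})\big).$$
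Block dimensions, net sizes and net weights are unrestricted, and the instance may have no white space at all. Some enlargement is necessary unless P = NP, because packing the blocks is already NP-hard [14].

The main idea is to describe a floorplan by nested thin strips, each recorded only roughly and relative to its parent. Few descriptions are then needed, and a linear program can assign blocks to them. A random horizontal displacement of the blocks absorbs the rounding errors.

We use several known tools: spreading metrics [8], random partitions [6, 9], iterated rounding [3, 4], a gap between block sizes [2], shifted grids [1], correlated rounding of labels [13], and a theorem on storage allocation [5].

Section 2 collects these tools. Section 3 states the problem and develops the algorithm. Section 4 treats small blocks, rectangular frames and other pin positions, and Section 5 concludes.

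## 2. Preliminary

Block $i$ has width $w_i$, height $h_i$ and thickness $\tau_i=\min(w_i,h_i)$. Pads are distinct points on the boundary of the frame $[0,S]^2$. A net $e$ is a set of at least two blocks or pads and has weight $\lambda_e\ge0$. The number $N$ bounds the number of blocks and pads. By increasing it, we may assume that it is large in terms of $\varepsilon$.

Distances use the maximum norm, so the half perimeter of a net lies between its diameter and twice its diameter. A *scale* is an integer power of two. From now on, constants in $O(\cdot)$ are absolute and those in $O_\varepsilon(\cdot)$ depend on $\varepsilon$.

We use two packing results. Both come with polynomial-time algorithms.

* **Shelves [7].** Rectangles of total area $A$, heights at most $h$ and widths at most $X$ fit in a strip of width $X$ and height $h+2A/X$. If their widths are at most $\ell<X$, height $h+A/(X-\ell)$ also suffices.
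* **Storage allocation [5].** Suppose rectangles of heights at most $h$ have prescribed $x$-ranges, and the heights over any abscissa sum to at most $\Lambda$. They can be slid vertically to disjoint positions in a strip of height $\Lambda+O(h^{1/7}\Lambda^{6/7})$.

### 2.1 A Metric Relaxation

Put $A_i(r)=\min(w_i,r)\min(h_i,r)$. We seek a metric $d$ on blocks $i,i'$ and pads $q,q'$ that minimizes $\sum_e\lambda_e d(e)$, where $d(e)$ is the diameter of $e$ under $d$. The constraints, for all scales $r$, are
$$d(i,i')\ge\tfrac12\min(w_i+w_{i'},\,h_i+h_{i'}),\tag{1}$$
$$\sum_i A_i(r)\,\big(1-d(i,i')/r\big)_+\le9r^2,\tag{2}$$
$$d(q,q')\ge\|q-q'\|,\qquad d(i,q)\ge\max\big\{\tfrac{w_i}2-\min(x_q,S-x_q),\ \tfrac{h_i}2-\min(y_q,S-y_q)\big\},\tag{3}$$
$$\sum_i A_i(r)\max_q\big(1-d(i,q)/r\big)_+\le16r^2.\tag{4}$$
Constraint (4) is imposed for each horizontal side and each abscissa $z$. Its maximum is over the pads on that side with $|x_q-z|\le w_i/2+2r$, and is zero if there are none. Vertical sides are treated symmetrically.

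The distances of any legal floorplan satisfy these constraints. Constraints (1) and (3) follow from disjointness and containment. In (2), the contributing blocks contain disjoint centered rectangles of areas $A_i(r)$, all inside a square of side $3r$. In (4), a contributing block lies within $2r$ of the side and has area at least $A_i(r)$ over $[z-4r,z+4r]$.

Increasing distances preserves every constraint. Only scales between $\min_i\tau_i$ and $2S$, and abscissas $z=x_q\pm(w_i/2+2r)$, are needed. Thus the relaxation is a linear program of polynomial size.

### 2.2 Clusters

The next lemma is the construction of [6, 9], applied to nets.

**Lemma 1.** *One can sample nested partitions $\mathcal P_r$ of the blocks and pads, one for each scale, whose clusters have $d$-diameter less than $r/2$. If $\rho(e)$ is the least scale at which $e$ lies in one cluster, then $\mathbb E\rho(e)=O(\log N)\,d(e)$.*

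*Proof.* Choose a random order of the points and a uniform $\beta\in[1,2)$. At scale $r$, assign each point to the first point within distance $\beta r/8$. Let $\mathcal P_r$ be the common refinement of the assignments at all scales at least $r$.

List the points as $c_1,c_2,\dots$ by distance from $e$. If $\rho(e)=\rho$, then the first point in the random order to reach $e$ with radius $\beta\rho/16$ does not cover $e$. For this point to be $c_j$, it must precede $c_1,\dots,c_{j-1}$, which has probability $1/j$. Independently, the radius must fall in a fixed interval $I_j$ of length $d(e)$. Since $\sum_\rho\rho\Pr[\beta\rho/16\in I_j]=16d(e)$, summing over $j$ proves the claim. ∎

A *group* of scale $r$ is a nonempty set of blocks inside one cluster of $\mathcal P_r$. Its *children* are its nonempty intersections with the clusters of $\mathcal P_{r/2}$. It is *flat* if all its heights are at most $r$, and *narrow* if all its widths are at most $r$.

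By (1), every group is flat, narrow, or a single block with both sides greater than $r$. By (1) and (3), $\rho(e)\ge\tau_i$ for each block $i\in e$. By (2), every group $G$ satisfies
$$\sum_{i\in G}A_i(r)\le18r^2.\tag{5}$$

### 2.3 Rounding Functions

The following argument is that of [3, 4].

**Lemma 2.** *Let $f_{\alpha\beta}$ be $n$ piecewise linear functions on $\mathbb R$, each with bounded support and total variation at most $V$. Let $z_{\alpha\beta}\ge0$ and $\sum_\beta z_{\alpha\beta}=1$ for each $\alpha$. In polynomial time one can select one function for each $\alpha$ so that their sum differs from $\sum z_{\alpha\beta}f_{\alpha\beta}$ by $O(V\log2n)$ everywhere.*

*Proof.* Suppose $m$ variables are fractional. They involve at most $m/2$ indices $\alpha$. Let $v(x)\le mV$ be the summed variation of their functions on $(-\infty,x]$. Partition the line by the value of $\lfloor v(x)/(4V)\rfloor$, and choose a test point in each part where this value is positive. There are at most $m/4$ test points.

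Vary the fractional variables, preserving nonnegativity, each $\sum_\beta z_{\alpha\beta}$, and the weighted sum at each test point. At a vertex of this polytope, at most $3m/4$ of them are nonzero. The weighted sum changes by at most $4V$ at any point. After $O(\log 2n)$ rounds all variables are integral. ∎

## 3. Problem and Solution

**Problem 1.** *Given hard blocks with center pins, a square frame with boundary pads, and weighted nets, place the blocks in the frame without rotation or overlap so that the weighted sum of the half perimeters of the nets is minimum.*

Write OPT for this minimum. Sections 3.1 and 3.2 develop packing routines for any solution of (1)–(4) and its partitions. Sections 3.3–3.5 strengthen the relaxation so that it accounts for the frame. Sections 3.6 and 3.7 round it.

### 3.1 Lanes

Fix a scale $\delta\le1/4$ and a large absolute integer $c_0$. Put
$$L=\lceil\log_2(N/\delta)\rceil,\qquad\kappa=1+\delta/L,\qquad K=c_0L^2/\delta,\qquad T=5K(1+L/\delta).$$
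Then $T/\kappa+5K=T$. For $r\ge\tau_i$, the *mass* of block $i$ is
$$\mu_i(r)=(1+\delta)^2\,\kappa^{\lfloor\log_2(r/\tau_i)\rfloor}\,w_ih_i.$$
Halving the scale divides the mass by $\kappa$. This gain will pay for rounding.

A horizontal *lane* of scale $r$ is an interval $[0,X]$ divided into cells of length $r$, together with disjoint flat groups, each assigned to a cell. Vertical lanes are defined symmetrically.

For a block $i$ of a lane, follow the descendants of its group that contain $i$ until one is not flat. Let $\rho$ be the scale of that descendant.

* If it is narrow, then $i$ *turns* at $\rho$. All blocks that turn at $\rho$ form one *class*.
* Otherwise it is the single block $i$, with $w_i>\rho$ and $\rho<h_i\le2\rho$, and $i$ *settles* at $\rho$. These blocks form $1/\delta$ classes, according to their height rounded up to a multiple of $\delta\rho$.

Let $U$ be uniform in the cell of $i$. The *profile* of a turning block is $\mu_i(r)$ times the density of $U$. For a settling block, we first add to $U$ an independent variable uniform on $[-(w_i+\delta\tau_i)/2,\,(w_i+\delta\tau_i)/2]$. The *potential* $\Phi$ of the lane is the sum, over all classes, of the maximum of the summed profiles of the class.

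A profile is unimodal, and its peak is at most $\mu_i(r)/\max(r,w_i)$. Call $i$ *tiny* if $\tau_i<r/N^2$. The power of $\kappa$ in $\mu_i(r)$ is always at most $\sqrt{r/\tau_i}$, and it is at most $e^{2\delta}$ unless $i$ is tiny. So the peak is at most $2r/N$ for a tiny block and at most $3A_i(r)/r$ otherwise. Only $O(L/\delta)$ classes contain a block that is not tiny.

In particular, suppose that for every $x$, the blocks whose cell is within $w_i/2+r$ of $x$ satisfy $\sum A_i(r)\le\Lambda r^2$. Then
$$\Phi=O\big((\Lambda+1)Lr/\delta\big).\tag{6}$$

**Lemma 3.** *Suppose disjoint flat groups of scale $r$ are each given a probability distribution on $O(NT)$ cells of some horizontal lanes. Define the fractional potential of a lane using expected profiles. One can choose a cell for each group so that every lane has potential at most its fractional potential plus $Kr$.*

*Proof.* Give each pair of a lane and a class its own stretch of the real line. A choice of cell for a group then defines one function, the sum of its profiles. By (5), its variation is $O(r)$. Lemma 2 gives error $O(r\log(NT))$ for each pair. Classes containing only tiny blocks contribute at most $2r$ altogether. The total error in a lane is $O(rL\log(NT)/\delta)$, which is at most $Kr$ for large $c_0$. ∎

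**Lemma 4.** *The blocks of a lane can be placed without overlap, in polynomial time, so that:*

1. *they lie in a horizontal band of thickness $\Phi+9Kr$;*
2. *each center has abscissa in $[0,X+5Kr]$ and within $Tr$ of its cell;*
3. *two blocks of one group that share a cluster of $\mathcal P_\rho$, with $\rho<r$, have centers within $4T\rho$.*

*Proof.* We use induction on $r$ for both orientations. Lanes of scale less than $\min_i\tau_i$ are empty. Write $\Phi=\Phi_1+\Phi_2+\Phi_3$ for the classes that settle at $r/2$, the class that turns at $r/2$, and the remaining classes. We stack three bands.

By Lemma 3 and induction, a lane of scale $r/2$ and fractional potential $\Psi$ needs thickness at most $\Psi+5Kr$. Since $\Phi=O(Nr)$, the distributions used below have $O(N)$ cells.

*Settling blocks.* Divide each cell into parts of length $\delta r/2$, and center each block at the midpoint of a random part of its cell. Consider its rounded height times the indicator of its $x$-range. As $\delta r/4<\delta\tau_i/2$, the expectation of this function is at most the profile.

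Apply Lemma 2 to each class. Intervals can be colored with as many colors as their maximum overlap, and each color gives one row of blocks. The rows have total thickness $\Phi_1+O(rL/\delta)\le\Phi_1+Kr$.

*Turning blocks.* Cut $[0,X]$ into windows of length $Tr$, the last possibly shorter. The turning blocks of a window of length $u$ have mass at most $\Phi_2u/\kappa$ at scale $r/2$. Let $b$ be the least positive multiple of $r/2$ with $b\ge\Phi_2$. Distribute their groups uniformly over a vertical lane of length $b$. Its fractional potential is at most $u/\kappa$, so its width is at most $u/\kappa+5Kr\le Tr$.

Start this lane at the left end of its window. The lanes are disjoint and end by abscissa $X+5Kr$. Their blocks have heights at most $r$, so this band has thickness at most $b+5Kr/2+r\le\Phi_2+3Kr$.

*Other blocks.* These form the flat children. Open $m=\max(1,\lceil\Phi_3/(Tr)\rceil)$ horizontal lanes over $[0,X]$. Distribute each child uniformly over these lanes and the two halves of its cell. Classes are unchanged, so each lane has fractional potential $\Phi_3/(\kappa m)$ and thickness at most $Tr$. Their total thickness is at most $\Phi_3/\kappa+5Krm\le\Phi_3+5Kr$.

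This proves the first two assertions. The centers of any one child lie within $2Tr$ of each other in both coordinates. That gives the third assertion for $\rho=r/2$, and induction gives it for smaller $\rho$. Each scale has at most $N$ nonempty lanes, so the running time is polynomial. ∎

### 3.2 Squares and IO Pads

**Lemma 5.** *There is an absolute constant $c$ with the following property. A set of blocks with total area $A$ and longest side $\ell$ can be placed in a square of side $D$ whenever $\sqrt A+2\ell\le(1-c\delta)D$. Blocks sharing a cluster of $\mathcal P_\rho$ get centers within $O(T\rho)$.*

*Proof.* Let $r$ be the largest scale at most $D/T$, so that $Kr\le\delta D$. Split the set into groups by $\mathcal P_r$. Let $M_1$ be the area of the blocks with both sides greater than $r$. Let $M_2$ and $M_3$ be the masses of the flat groups and of the remaining narrow groups. Tiny blocks have total mass at most $2rD$. Hence $M_1+M_2+M_3\le A+O(\delta D^2)$.

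Let $X$ be the largest multiple of $r$ not exceeding $D-\ell-10Kr$. We stack three bands of width $D$.

* Shelves hold the first set in height $\ell+M_1/X$.
* The flat groups, distributed uniformly over a lane of length $X$, take height $M_2/X+10Kr$.
* The narrow groups are distributed uniformly over a vertical lane of length $M_3/X$, rounded up to a multiple of $r$. They take width at most $X+10Kr$ and height $M_3/X+\ell+O(Kr)$.

The total height is at most $A/(D-\ell)+2\ell+O(\delta D)\le\sqrt A+2\ell+O(\delta D)\le D$. Lemma 4 bounds distances for $\rho<r$. For $\rho\ge r$, use $D\le2Tr$. ∎

Let $r^*$ be the largest scale at most $\delta S/(20T)$. A block is *peripheral* if its cluster in $\mathcal P_{r^*}$ contains a pad.

**Lemma 6.** *Suppose all block sides are at most $(1-\delta)S$. The peripheral blocks can be placed in the margin of width $\delta S$ so that every net containing a pad or a peripheral block has length $O(T\rho(e)/\delta)$, wherever in the frame the other blocks lie.*

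*Proof.* For each peripheral block, take the least scale $r$ at which its cluster contains a pad. Blocks with the same scale and cluster form a group. Choose a pad $q$ of that cluster, say on the bottom side. By (3), the group is flat and $w_i/2\le\min(x_q,S-x_q)+r/2$ for its blocks.

Use one lane for each side and scale. Assign the group to the cell containing $x_q+3Tr$ if $x_q\le S/2$, and to the cell containing $x_q-3Tr$ otherwise. By (4) at $z=x\pm3Tr$, bound (6) applies with $\Lambda=64$. So the lane has thickness at most $10Kr$.

Place the lane between distances $10Kr$ and $20Kr$ from its side. By Lemma 4 and the two bounds on $w_i$, its blocks stay at least $Tr\ge20Kr$ from both adjacent sides. Hence all these lanes are disjoint and lie in the margin.

If $\rho=\rho(e)>r^*$, the claimed length bound is trivial. Otherwise consider the cluster of $e$ in $\mathcal P_\rho$. If it contains a pad, each of its blocks is within $O(T\rho)$ of one of its pads, and these pads are within $\rho$ of each other. If it contains none, $e$ lies in one group of larger scale, and Lemma 4 applies. ∎

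### 3.3 The Coarse Structure

Normalize the given frame to the unit square, and let $\varepsilon$ be a sufficiently small scale. We will build a floorplan in a frame of side $S=1+O(\varepsilon)$.

Let $\eta_j$ be the largest scale at most $\varepsilon/(j+1)^2$, so that $\sum_j\eta_j\le2\varepsilon$. Define
$$k=\big\lceil(\log N/\log\log N)^{1/3}\big\rceil,\qquad\theta_0=\varepsilon,\qquad\theta_{j+1}=\eta_j\theta_j,$$
$$B=\theta_{k+1}^{-4},\qquad t=B^{Ck},\qquad r_j=t^{-2j},\qquad H_j=tr_j\quad(j\ge1).$$
The integer $C=C(\varepsilon)\ge20$ is chosen so that $t^k\ge N$ and $\log t\ge\eta_k^{-1}\log(1/\eta_k)$. We have $\log t=\Theta_\varepsilon(k^2\log k)$. Thus $t^k$ is polynomial in $N$, and $t$ exceeds every fixed power of $\log N$.

Fix an optimal floorplan. A randomly shifted grid of mesh $r_1$ splits a net with probability at most its half perimeter divided by $r_1$. Fix a shift for which the split nets have total weight at most $\mathrm{OPT}/r_1$. Call this the *base grid*.

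The blocks centered in one base cell form a *bundle*. Its width and height are the largest width and height of its blocks. If both exceed $2r_1$, the bundle is a single block.

Consider the first $2/\varepsilon$ terms of the sequence $\varepsilon,\varepsilon^{20},\varepsilon^{400},\dots$. For some term $\gamma$, the bundles with width or height in $(\gamma^{20},\gamma]$ have total area at most $\varepsilon$. Call these bundles *medium*, and put $r_0=\gamma^{20}$ and $g=\gamma^2$. Every other bundle is *big*, *wide*, *tall* or *small*, according as both dimensions, only the width, only the height, or neither exceeds $\gamma$.

A *macro* is a block with longer side greater than $\gamma$ and shorter side greater than $r_0$. There are $O_\varepsilon(1)$ macros, and each is a big or medium bundle by itself. The other blocks of medium bundles have both sides at most $\gamma$. Call them *spare*.

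Take a grid of mesh $g$ aligned with the base grid. The *shadow* of a big block consists of the $g$-cells inside it. The shadow of a wide bundle consists of the $g$-cells in its row whose $x$-range lies within that of its widest block. Tall bundles are treated symmetrically. Shadows of different kinds share no cell, since their blocks would overlap.

A maximal horizontal run of cells in wide shadows is a horizontal *root*. Vertical roots are defined symmetrically. Each $g$-cell that meets the frame and lies in no shadow is a horizontal root too. Assign each wide, tall or small bundle to the root containing its centers. From now on we describe horizontal roots; for vertical roots, exchange the axes.

The *span* of a root is its $x$-range, extended at each end by $4\varepsilon$ times its length. Every block of the root has height at most $r_0$ and $x$-range within the span.

The roots and the big shadows are disjoint rectangles. Dilating their arrangement by $1+O(\varepsilon)$ makes room for the big blocks and lets every root grow by a factor $1+O(\varepsilon)$ in both directions. The medium macros fit on shelves in two extra strips of thickness $3\varepsilon$. So the macros and the enlarged roots fit in a square of side $1+O(\varepsilon)$.

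The algorithm will guess $\gamma$ and the orientations and lengths of the roots. There are $O_\varepsilon(1)$ possibilities.

### 3.4 The Linear Program

We define a forest of *types*, with levels $0,\dots,k$. A type $v$ of level $j$ has a size $s_v$, which is a scale. Put
$$J_v=\theta_js_v,\qquad u_v=\eta_jJ_v.$$
Here $J_v$ will be the range of the random displacement and $u_v$ the rounding unit. The type also has a length $b_v\le s_v$, a positive multiple of $J_v$.

Each root is a type of level 0. Its size and length are obtained by rounding up the length of its span. A child $v'$ of a type $v$ of level $j<k$ is specified by a size $s_{v'}\in[H_{j+1},s_v]$, a length $b_{v'}$, and an offset $a_{v'}\ge0$. The offset is a multiple of $u_v$ with $a_{v'}+b_{v'}\le b_v+u_v$. A type has at most $B$ children, and $J_{v'}\le u_v$.

An *itinerary* for a block $i$ that is not a macro has one of two forms. It may be the symbol "spare", if both sides of $i$ are at most $\gamma$. Otherwise it is a sequence $(v_0,p_0),\dots,(v_m,p_m)$ descending from a root, where $p_j\in[0,s_{v_j}]$ is a multiple of $u_{v_j}$ and:

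* **(I1)** $|p_j-a_{v_{j+1}}-p_{j+1}|\le3u_{v_j}$ for $j<m$;
* **(I2)** $h_i\le r_m$ and $[p_m-w_i/2,\,p_m+w_i/2]\subseteq[-J_{v_m},\,b_{v_m}+J_{v_m}]$;
* **(I3)** if $m<k$ and $w_i>r_m$, then $h_i\ge r_{m+2}$.

We say that the block *stops* at level $m$. There are at most $t$ itineraries in all. Pad them with blanks and order them lexicographically. The *$j$-prefix* consists of entries $0,\dots,j$.

We impose (1)–(4) for the enlarged frame and keep the objective. We add a probability distribution $z_i=(z_{i\pi})$ on the itineraries of each block that is not a macro. We also add a variable $y_v\ge0$ for each type, representing its total thickness. The first new constraints are
$$y_v=g\ \text{ for roots},\qquad\sum_i z_{i,\mathrm{spare}}\,w_ih_i\le\varepsilon.\tag{7}$$

Associate weighted intervals with each type $v$ of level $j<k$. A child $v'$ gives $[a_{v'},a_{v'}+b_{v'}]$ with weight $y_{v'}$. An itinerary $\pi$ of block $i$ ending in $(v,p)$ gives $[p-w_i/2,p+w_i/2]$ with weight $z_{i\pi}h_i$. Let $m_v(Q)$ be the weighted sum of the lengths of their intersections with $Q$. For a large absolute constant $c_1$, we require
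$$m_v(Q)\le(1+c_1\eta_j)\,y_v|Q|\tag{8}$$
for all intervals $Q$ with $|Q|\ge J_v$ and endpoints in $u_v\mathbb Z$. It suffices to list those inside $[-J_v,s_v+J_v]$.

Finally, for $1\le j\le k$, let $\Pi$ be any initial segment of the order that does not separate two itineraries with the same $j$-prefix. We require
$$|z_i(\Pi)-z_{i'}(\Pi)|\le d(i,i')/r_{j+1}.\tag{9}$$

We will use the following observation.

**Perturbation rule.** *Suppose weighted intervals have weighted length at most $y|Q|$ in every interval $Q$ of length at least $J$. Move their endpoints by $O(\eta J)$, increasing each length by a factor at most $1+O(\eta)$. Then the bound holds with $(1+O(\eta))y$ in place of $y$.*

Indeed, map each old interval affinely onto the new one. The preimage of $Q$ lies in $Q$ extended by $O(\eta J)$, and the slope is at most $1+O(\eta)$. Extending $Q$ in the same way removes the restriction on its endpoints in (8).

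### 3.5 The Program Is a Relaxation

**Lemma 7.** *For the correct guess, the program has a solution of value at most $3\,\mathrm{OPT}$.*

*Proof.* Let $d$ be $S$ times the distance in the optimal floorplan, raised to at least $r_1$ for points in different base cells. This metric satisfies (1)–(4) and has value at most $(S+1)\,\mathrm{OPT}$. We construct random itineraries and take expectations.

*Strips.* The strips of level 0 are the roots with their spans, of thickness $\sigma_0=g$. To pass from level $j$ to $j+1$, put $\eta=\eta_j$ and choose a uniformly random scale $\sigma=\sigma_{j+1}\in[r_{j+1}/t,\,r_{j+1}]$. Take an independently shifted grid of mesh $\eta\sigma/4$, and combine its cells into rows of height $\sigma$.

Let $Y$ be a strip of level $j$. For each row meeting $Y$, delete from the span of $Y$ the $x$-ranges of all blocks that cross the row completely. Each remaining interval of length at least $H_{j+1}$, taken in that row, is a *child strip*.

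A block of $Y$ passes to a child strip if the cell of its center lies in that strip and contains no center of a block taller than $\eta\sigma$. Otherwise it stops in $Y$. At level $k$, all blocks stop. A passing block has height at most $\eta\sigma$, and by disjointness its $x$-range lies in the span of the child.

A child strip receives its type by rounding its length up and rounding down the offset of its left end from that of its parent. The position $p_j$ of a block is the offset of the left edge of its cell from the left end of its strip, rounded down. At level 0 we use the base cell. Spare blocks get the itinerary "spare".

The true offset of a center exceeds $p_j$ by at most $2u_{v_j}$, which gives (I1) and (I2). For (I3), suppose $w_i>r_j$ and $h_i\le\eta\sigma$. Then the $x$-range of $i$ contains that of its cell and lies in the span of a child strip in its row. No block taller than $\eta\sigma$ can be centered in that cell without overlapping $i$. So $i$ passes. A stopping block with $w_i>r_j$ therefore has $h_i>\eta\sigma\ge r_{j+2}$.

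Let $z_i$ be the distribution of the itinerary of $i$. Let $y_v$ be the expected total thickness of the strips of type $v$. Then (7) holds.

*Constraint (9).* For blocks in different base cells, the right side is at least 1. Other pairs have equal $j$-prefixes unless one of the grids of levels $1,\dots,j$ separates their centers. This has probability at most $8kt\,d(i,i')/(\eta_kr_j)\le d(i,i')/r_{j+1}$.

*Constraint (8).* Condition on the choices through level $j$. Fix a strip $Y$ of type $v$ and an interval $Q$ with $|Q|\ge J_v$, and measure all areas over $Q$. We claim that the child strips and the stopping blocks of $Y$ have expected total area at most $(1+O(\eta))\sigma_j|Q|$.

All of them lie in a band of thickness $(1+O(\eta))\sigma_j$. The child strips are disjoint, and so are the blocks. It remains to bound the overlap between these two families.

The *rim* of a child strip consists of its points within $\eta\sigma$ of its top or bottom, or within $r_{j+1}$ of an end. Both $Q$ and the child strips have length at least $tr_{j+1}$. So the rims have area $O(\eta)\sigma_j|Q|$. A stopping block $i$ falls under one of three cases.

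1. *$h_i\ge\sigma/\eta$.* The block meets child strips only in the at most two rows that it does not cross completely. This is at most a fraction $2\eta$ of each vertical section.

2. *Its cell contains no center of a block taller than $\eta\sigma$.* Then $h_i\le\eta\sigma$, so in other rows it meets child strips only in their rims. If it meets a child strip in its own row, its $x$-range lies in that strip's span. Its cell does not, so the block lies within $\eta\sigma/2$ of an end. Again the overlap is in the rim.

3. *Neither case holds.* Let $\sigma^*$ be the largest possible value of $\sigma$ for which some block $i'$ of height greater than $\eta\sigma^*$ is centered within $\eta\sigma^*/4$ of the center of $i$. This value is not random, and $\sigma\le\sigma^*$. The event $\eta^3\sigma^*\le\sigma\le\sigma^*$ has probability $O(\log(1/\eta)/\log t)=O(\eta)$. On this event we charge the whole area of $i$. Otherwise $h_i<\eta^2\sigma^*$, so $i'\ne i$ and $i'$ completely crosses every row that $i$ meets. Disjointness gives $w_i\le\eta\sigma^*/2$. Thus $i$ lies within horizontal distance $r_{j+1}$ of $i'$, and its overlap lies in rims.

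This proves the claim. Now measure abscissas from the left end of each strip, sum over the strips of type $v$, and take expectations. Rounding moves endpoints by $O(u_v)$ and increases lengths by a factor $1+O(\eta)$. The perturbation rule gives (8). ∎

### 3.6 From the Program to a Floorplan

Take any feasible solution and sample the partitions of Lemma 1. We first list nested rectangles and then send the blocks into them.

**Copies.** Let $c_2$ be an absolute constant much larger than $c_1$, and put
$$H_0=g\prod_{j=0}^k(1+c_2\eta_j)=(1+O(\varepsilon))g.$$
A *copy* of a type $v$ of level $j$, with origin $o$, is a rectangle of height $H_j$ and $x$-range $[o-3J_v,\,o+b_v+3J_v]$. Each root has one copy, with origin 0 in its own coordinates. For a child $v'$ of $v$, put
$$\psi_v=\frac{H_j}{(1+c_2\eta_j)\,y_vJ_v},\qquad n_{v'}=\left\lceil\frac{\psi_v\,y_{v'}J_{v'}+B^{-4}H_j}{H_{j+1}}\right\rceil.$$
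If $y_v=0$, put $\psi_v=0$. In that case (8) shows that no block stops at $v$ and that its children have $y_{v'}=0$.

A copy of $v$ with origin $o$ receives $n_{v'}$ copies of $v'$ for every origin $o'\in J_{v'}\mathbb Z$ such that
$$-4u_v\le o'-o-a_{v'}\le J_v+3u_v.\tag{10}$$
Their $x$-ranges lie inside its own. Their vertical positions are chosen later.

**Sending the blocks.** In stage $l=1,\dots,k+1$, every cluster of $\mathcal P_{r_l}$ draws fresh independent uniform numbers, one for each choice of that stage below. All blocks of the cluster use these same numbers.

* In stage 1, block $i$ selects its itinerary by inverting the cumulative distribution of $z_i$.
* In stage $l$, it selects a *digit*, a uniform multiple of $r_l$. The range is $[0,J_{v_0})$ for $l=1$ and $[0,r_{l-1})$ otherwise. Its target abscissa $Z_i$ is $p_0$ plus the sum of its digits.
* If its itinerary reaches level $l$, let $o_l$ be the multiple of $J_{v_l}$ with $Z_i\in o_l+p_l+[0,J_{v_l})$. In stage $l$ the block enters a uniformly chosen one of the $n_{v_l}$ copies of $v_l$ with origin $o_l$ in its current copy.

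By (I1), the origin $o_l$ satisfies (10). It depends only on the itinerary and the first $l$ digits, because $p_0$, $p_l$ and $J_{v_l}$ are multiples of $r_l$.

**Loads.** A block stopping at level $j$ is *solid* if $w_i>r_j$ and *loose* otherwise. Put $D_j=r_j/\eta_j$. Note that $D_j\le u_v$ for all types $v$ of level $j$.

For a solid block, round $[Z_i-w_i/2,Z_i+w_i/2]$ outward to multiples of $\eta_jr_j$, and let $\varphi_i$ be $h_i$ times its indicator. For a loose block, let $\varphi_i$ be $w_ih_i/D_j$ times the indicator of the interval of the mesh $D_j\mathbb Z$ containing $Z_i$. The *load* $F_R(x)$ of a copy $R$ is the total height of its child copies over $x$, plus $\sum\varphi_i(x)$ over the blocks stopping in $R$.

**Lemma 8.** *With probability at least $1/2$, the spare blocks have area at most $10\varepsilon$, and for every copy $R$ of level $j$ and every $x$,*
$$F_R(x)\le\frac{1+O(\eta_j)}{1+c_2\eta_j}\,H_j\quad(j<k),\qquad F_R(x)\le2t^{-1/10}H_k\quad(j=k).$$
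*The implied constant does not depend on $c_2$, provided $c_2\varepsilon\le1$.*

*Proof.* We first bound the expected loads. Let $R$ have type $v=v_j$ and origin $o$, with $j<k$. Suppose the itinerary of $i$ ends in $(v,p)$. The block enters $R$ only if $Z_i\in o+p+[0,J_v)$ and all $j$ choices of copies are right. The target is uniform, on the mesh $r_{k+1}$, in an interval of length $J_{v_0}$. So the probability of entering $R$, per unit length of $Z_i$, is at most
$$\frac1{J_{v_0}\,n_{v_1}\cdots n_{v_j}}\le\psi_v.$$
This inequality follows by telescoping the definition of the $n_{v_l}$.

Let $Q=[x-o-J_v-5u_v,\ x-o+5u_v]$. The expected contribution of $i$ to $F_R(x)$ is at most $\psi_vh_i|I\cap Q|$. Here $I=[p-w_i/2,p+w_i/2]$, extended by $2\eta_jr_j$ at both ends if $i$ is solid.

For a child $v'$, let $I'$ be $[a_{v'},a_{v'}+b_{v'}]$ extended by $4J_{v'}$ at both ends. The number of origins whose copies cover $x$ is at most $|I'\cap Q|/J_{v'}\le B$. Each origin contributes at most $\psi_vy_{v'}J_{v'}+2B^{-4}H_j$. Constraint (8) and the perturbation rule now give
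$$\mathbb EF_R(x)\le\psi_v(1+O(\eta_j))\,y_vJ_v+2B^{-2}H_j,$$
which has the claimed form. In particular, the child copies have total area at most that of $R$. Hence there are only $t^{O(k)}$ copies.

At level $k$, a block enters $R$ with probability at most $B^{4k}H_k/H_0$ and contributes at most $r_k$. Since $Nr_k\le1/t$, the expected load is at most $H_k/\sqrt t$.

We next prove concentration. For $j\ge1$, reveal stages $1,\dots,j-1$ one at a time, and then reveal all remaining stages together. Given the earlier steps, the new conditional expectation of the block load is a sum of independent nonnegative terms, one for each cluster of the current scale.

In the last step, each term is at most $18r_j$, by $\varphi_i\le A_i(r_j)/r_j$ and (5). Consider an earlier stage $l<j$. A block makes the remaining choices of copies correctly with probability at most $B^{4k}H_j/H_l$. Independently, its target is uniform in an interval of length $r_l$, so the conditional mean of $\varphi_i(x)$ is $O(A_i(r_l)/r_l)$. By (5), each term is $O(B^{4k}H_jr_l/H_l)$. In all steps, therefore, the terms are at most $H_j/\sqrt t$.

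As long as the conditional mean is at most $2H_j$, the Chernoff bound shows that one step raises it by more than $t^{-1/8}H_j$ with probability $\exp(-\Omega(t^{1/4}))$. Outside these events, the total increase is at most $t^{-1/10}H_j\le\eta_jH_j$. The block load is constant between consecutive multiples of $\eta_jr_j$. So a union bound over $t^{O(k)}$ events suffices.

At level 0, the block load is a sum of independent terms, one per cluster of $\mathcal P_{r_1}$, each at most $18r_0$. It exceeds its mean by $\varepsilon H_0$ with probability $\exp(-\Omega(\gamma^{-16}))$. There are only $\gamma^{-O(1)}$ such events. Finally, (7) and Markov's inequality bound the spare area with probability at least $9/10$. ∎

**Lemma 9.** *If the conclusions of Lemma 8 hold, the blocks sent to each root copy can be placed inside it without overlap. The spare blocks fit in a strip of length 1 and thickness $O(\varepsilon)$.*

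*Proof.* Consider a copy of level $j<k$. For each interval of the mesh $D_j\mathbb Z$, split its loose blocks into groups by $\mathcal P_{r_j}$. These blocks have both sides at most $\eta_jD_j$, and each group has area at most $18\eta_j^2D_j^2$.

Assign whole groups greedily to squares of side $D_j$, and pack each square by Lemma 5 with $\delta=\eta_j$. Every square but the last holds area $(1-O(\eta_j))D_j^2$. Give these squares the interval as their $x$-range. Center each solid block at $Z_i$.

The squares, solid blocks and child copies have load at most $(1+O(\eta_j))F_R(x)+D_j$. Their heights are at most $\eta_j^7H_j$. For large $c_2$, storage allocation fits them into height $H_j$. By (I2), they also fit horizontally.

In a copy of level $k$, form groups of blocks with the same cluster of $\mathcal P_{r_k}$ and the same itinerary. Assign each group to the cell of length $r_k$ containing its targets. This gives a lane, for which we take $\delta=\varepsilon$.

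Consider the blocks counted in (6) at an abscissa $x$. The solid ones cover one of the five points $x-2r_k,\ x-r_k,\ \dots,\ x+2r_k$. The loose ones have targets in at most three intervals of length $D_k$. Lemma 8 therefore gives $\Lambda=O(t^{9/10}/\eta_k)$. By Lemma 4, the lane needs thickness less than $tr_k=H_k$. Its centers move at most $(T+1)r_k\le J_v$ from their targets, so it fits horizontally as well.

Split the spare blocks into groups by $\mathcal P_\gamma$, each of area at most $18\varepsilon^2$. Assign them greedily to squares of side $20\varepsilon$, with area at most $64\varepsilon^2$ per square. Lemma 5 with $\delta=\varepsilon$ packs each square, and $O(1/\varepsilon)$ squares suffice. ∎

### 3.7 The Algorithm

**Algorithm Frame-wire**

1. Enumerate $\gamma$ and the lists of roots. By trying all sequence pairs, keep the guesses whose macros and root copies fit in a square of side $1+O(\varepsilon)$.
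2. Solve the linear program for each remaining guess, and select a solution of least value.
3. Sample the partitions. Send the blocks into the copies, repeating until the bounds of Lemma 8 hold.
4. Apply Lemma 9, and put the macros, root copies and spare strip in the middle of the enlarged frame.
5. Move the peripheral blocks to the margin by Lemma 6, with $\delta=\varepsilon$.

**Theorem 1.** *Fix $\varepsilon>0$. Given any feasible instance of Problem 1, Frame-wire returns a legal floorplan in the frame scaled, together with its pads, by $1+\varepsilon$. It runs in expected polynomial time, and the expected wire length is at most*
$$\exp\!\big(O_\varepsilon((\log N)^{2/3}(\log\log N)^{1/3})\big)\cdot\mathrm{OPT}.$$

*Proof.* Run the construction with $\varepsilon$ replaced by a scale smaller by a sufficiently large constant factor. By Section 3.3, the correct guess survives step 1. Lemmas 6, 8 and 9 give a legal floorplan. By Lemma 7, it suffices to show that each net has expected length at most $t^{O(1)}d(e)$.

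Every value of $T/\delta$ that we used is at most $t$. Lemmas 1 and 6 therefore handle nets with a pad or a peripheral block.

For any other net, put $\rho=\rho(e)$. Let $j\in\{1,\dots,k\}$ be largest such that $\rho\le r_j$ and all blocks of $e$ have the same $j$-prefix. Put $j=0$ if there is no such index, as happens when $e$ contains a macro. Define $\rho'=\max(\rho,r_{j+1})$ for $j<k$, and $\rho'=\rho$ for $j=k$.

Suppose $e$ lies in one cluster of $\mathcal P_{r_1}$, so that its blocks select itineraries with the same random number. By (9), their cumulative probabilities at any boundary between $l$-prefixes lie in an interval of length $d(e)/r_{l+1}$. Their $l$-prefixes thus differ with probability at most $t\,d(e)/r_{l+1}$. Hence
$$\mathbb E\rho'\le\mathbb E\rho+\sum_{l=1}^k r_l\,\frac{t\,d(e)}{r_{l+1}}\le t^4d(e).$$
Conditioning on success in step 3 at most doubles this expectation.

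We claim that $e$ has length $O(t^5\rho')$. For $j=0$ this is trivial. For $j\ge1$, the blocks of $e$ make identical choices of digits and copies through stage $j$. There are four cases.

* They all reach level $j<k$. They share a copy of height $H_j$, their targets are within $r_j$ of each other, and each center has abscissa within $H_j$ of its target. The length is $O(H_j)=O(t^3r_{j+1})$.
* They all reach level $j=k$. They lie in one group of the final lane, and Lemma 4 gives length $O(t\rho)$.
* They are all spare, or all stop at a level $m<j$ as loose blocks. They share a square, and Lemma 5 gives length $O(t\rho)$.
* They stop at a level $m<j$ and one of them is solid. The length is $O(H_m)$, while (I3) gives $\rho\ge r_{m+2}\ge H_m/t^5$.

This proves the claim. The stated ratio follows from $\log t=O_\varepsilon(k^2\log k)$.

Step 1 involves $O_\varepsilon(1)$ guesses and rectangles. The linear program has polynomial size, and there are $t^{O(k)}=N^{O_\varepsilon(1)}$ copies. Step 3 takes at most two trials in expectation, and every packing routine is polynomial. ∎

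The min-cost flow algorithm of [18] can afterwards be applied to the resulting topology. It keeps the frame and can only reduce the total wire length.

## 4. Discussion of Capabilities

### 4.1 Small Blocks

The itineraries are needed only when blocks are long compared with the frame or white space is scarce. Let $A$ be the total block area and $\ell$ the longest block side.

**Theorem 2.** *Fix $\varepsilon>0$. If an instance of Problem 1 satisfies $\sqrt A+2\ell\le(1-\varepsilon)S$, then a legal floorplan in the original frame, with expected wire length $O_\varepsilon(\log^4N)\cdot\mathrm{OPT}$, can be found in randomized polynomial time.*

*Proof.* Solve (1)–(4) and sample the partitions. Take a scale $\delta$ that is a sufficiently small constant fraction of $\varepsilon$. Place the peripheral blocks by Lemma 6. Place the others by Lemma 5 in the central square of side $(1-2\delta)S$. Each net has length $O(T\rho(e)/\delta)$, where $T=O_\varepsilon(\log^3N)$. Lemma 1 completes the proof. ∎

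### 4.2 Rectangular Frames

Stretching one axis turns a $W\times H$ frame into a square and preserves legality. Theorem 1 therefore holds for rectangular frames, with an additional factor $\max(W/H,H/W)$ in wire length.

### 4.3 Other Pin Positions

For a fixed topology, pin offsets cause no difficulty [18]. When the topology is free, some restriction on them is necessary.

**Theorem 3.** *Suppose pins may lie anywhere on their blocks, including the boundary. Then approximating wire length within $2^{p(N)}$ is NP-hard for every polynomial $p$. This holds for square blocks and with any enlargement of the frame.*

*Proof.* It is strongly NP-hard to decide whether $n$ squares with integer sides, each at most $c$, fit in a square of integer side $c$ [14]. For large $M$, add four squares whose intended positions are
$$[c-M,c]\times[-M,0],\quad[c,c+M]\times[c-M,c],\quad[0,M]\times[c,c+M],\quad[-M,0]\times[0,M].$$
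They cover $[c-M,M]^2$ except for the cavity $[0,c]^2$. Join consecutive squares by three nets of weight $10M$, with pins at their common points $(c,0)$, $(c,c)$ and $(0,c)$. Join the center of each given square to the pin $(0,0)$ of the first large square by a net of weight 1. Take a frame large enough that the instance is always feasible and contains the intended arrangement.

If the given squares fit in the cavity, then $\mathrm{OPT}\le2nc$. Conversely, suppose the wire length is less than $M/4$. Translate the floorplan so that the first large square has its intended position. The others are then within $1/40$ of theirs, and all the given squares lie in $[c-M,M]^2$.

After shrinking by $1/40$ on every side, the given squares must lie in the cavity. So the original squares fit in a square of side $c+1/20$. Compaction to the left and bottom gives integer coordinates, and hence a packing in side $c$. Taking $M>8nc\,2^{p(N)}$ proves the theorem. ∎

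## 5. Concluding Remarks

For hard blocks with center pins and a square frame with boundary pads, wire length can be approximated over all topologies within $N^{o(1)}$, after an arbitrarily small fixed enlargement of the frame. The result is theoretical. Its constants grow very quickly as $\varepsilon$ decreases, and we report no experiments.

We do not know whether a polylogarithmic ratio is possible in the full setting of Theorem 1. Pre-placed blocks, interior pads and bounds on individual net lengths are also left open.
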